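# How Large Must an Allocation Network Be? Contextual CES Markets with Inner-Product Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** MarketFCNet represents a market equilibrium by a network that maps the contexts of one buyer and one good to an allocation. We ask how many parameter bits any such network needs, in the worst case, to reach Nash Gap $\varepsilon$ when both buyers and goods are numerous. We consider CES markets whose values are positive inner products of contexts of fixed dimension $k\ge3$. The answer depends on the elasticity of substitution $\sigma$. A size polylogarithmic in the market size, the number range and $1/\varepsilon$ is possible if and only if $\sigma$ is a positive integer. For other finite $\sigma>1$, size $\tilde O(1/\varepsilon)$ suffices, and this exponent is optimal as $k\to\infty$. For linear utilities the optimal size is $\tilde\Theta(\varepsilon^{-(k-1)/2})$. For complements, markets with $n$ buyers and $n$ goods need $\Omega(n)$ bits even at constant Nash Gap. These bounds are unconditional. For integer $\sigma$ we also give a near-linear training algorithm. For every other rational or infinite $\sigma$, an inverse-polynomial Nash Gap needs nearly quadratic time in superconstant dimension, assuming the Orthogonal Vectors Hypothesis.

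## 1 Introduction

An equilibrium of a Fisher market divides $m$ goods among $n$ buyers, and writing the allocation down can take $nm$ numbers. To avoid this cost, Ma et al. [1] describe buyers and goods by low-dimensional contexts. Their method, MarketFCNet, trains a network $x_\theta(b,g)$, rescales its output to clear the market, and measures the error by the Nash Gap. In their experiments, one architecture serves millions of buyers and up to twenty goods. They leave markets with many goods as an open direction.

This paper studies how far the approach can go in that direction. We allow any architecture and any way of choosing its parameters. We take values to be inner products of contexts, as in low-rank markets [2]. The lower bounds also hold for the softplus values used in [1].

Low-dimensional contexts turn out not to be enough. Table 1 gives the worst-case number of parameter bits for fixed dimension $k\ge3$. Here $U\ge1/\varepsilon$ bounds the market size and the numbers in the input, and the lower bounds take $U$ polynomial in $1/\varepsilon$ or in $n$.

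**Table 1.** Network size for Nash Gap $\varepsilon$.

| Elasticity | Necessary | Sufficient |
|---|---|---|
| $\sigma\in\{1,2,3,\dots\}$ | | $O(\log U)$ |
| $1<\sigma<\infty$, not an integer | $\Omega(\varepsilon^{-\eta})$, with $\eta>0$ and $\eta\to1$ as $k\to\infty$ | $O(\varepsilon^{-1}\log^2U)$ |
| $\sigma=\infty$ (linear) | $\Omega(\varepsilon^{-(k-1)/2})$ | $O(\varepsilon^{-(k-1)/2}\log U)$ |
| $0\le\sigma<1$ (complements) | $n/6$, for even $n=m$ and $\varepsilon=1/200$ | $O(\min(n,m)\log U)$ |

The default CES parameter in [1], $\alpha=1/2$, has $\sigma=2$ and lies in the exceptional first row. The parameters $\alpha=1$ and $\alpha=-1$, also tested there, lie in the last two rows.

Our contributions are the following.

- We prove unconditional lower bounds on network size for every CES utility whose elasticity is not a positive integer.
- We construct networks that match these bounds up to a logarithm for linear utilities and complements. In the remaining case they match the exponent as $k\to\infty$.
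- We give fast training algorithms for $1\le\sigma<\infty$, and a conditional quadratic lower bound for high-accuracy training outside the positive integers.

## 2 Related Works

**Large markets.** First-order methods [3] and proportional response [4] work with the full value matrix. Kroer et al. [2] replace a market by a low-rank or representative market and bound the resulting error. Ma et al. [1] support their network experimentally. We know of no earlier lower bound on the size of an allocation rule for low-rank markets. Describing a fractional assignment by one weight per vertex on one side is a known device [5], which we use for linear utilities.

**Subspace sketches.** The closest technical work concerns data structures that approximate $\sum_j|\langle b,g_j\rangle|^p$ for a query $b$. Li, Wang and Woodruff [6] showed that even integers $p$ are exceptional for this problem. Li, Lin and Woodruff [7], building on [8], proved a lower bound of $\Omega(\delta^{-2(d-1)/(d+2p)})$ bits for relative error $\delta$, constant dimension $d$, and $p\ge1$ not an even integer.

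The first two rows of Table 1 have the same analytic origin, since squaring inner products turns their exceptional set into ours. However, an allocation network answers no such queries. It is judged only by welfare, its output is rescaled for free, and the weights in the relevant sums are themselves set by the equilibrium. Our proof handles these points, and the last two rows need different arguments. The upper bounds use Lewis weight sampling [9] and Dudley's method for approximating convex bodies [10].

**Fine-grained complexity.** Alman et al. [11] relate the hardness of kernel summation to the failure of low-degree polynomial approximation, and Rohatgi [12] proves conditional hardness for the earth mover distance. We use the hardness of Hopcroft's problem, due to Williams [13], Chen [14], and Saha, Xu and Ye [15]. Detecting orthogonality through squared inner products also comes from [13].

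## 3 Contextual Market Modelling

A market has $n$ buyers, with budgets $B_i>0$ summing to $1$, and $m$ divisible goods of unit supply. Buyer $i$ and good $j$ have contexts $b_i,g_j\in\mathbb Z^k$, and every value $v_{ij}=\langle b_i,g_j\rangle$ is positive. The market is *$U$-bounded* if $n$, $m$, $1/B_i$, $\|b_i\|_\infty$ and $\|g_j\|_\infty$ are all at most $U$.

Utilities are CES with a common parameter $\alpha\in[-\infty,1]$:
$$u_i(x_i)=\Big(\sum_j(v_{ij}x_{ij})^\alpha\Big)^{1/\alpha},\qquad \sigma=\frac1{1-\alpha},\qquad r=\sigma-1 .$$
As in [1], $\alpha=-\infty$ means the Leontief utility $\min_jv_{ij}x_{ij}$, and $\alpha=0$ means the Cobb–Douglas utility with exponents $v_{ij}/\sum_lv_{il}$.

Allocations satisfy $\sum_ix_{ij}=1$ for all $j$, and output prices satisfy $\sum_jp_j=1$. Let $\tilde u_i(p)$ be the largest utility that buyer $i$ can afford at prices $p$, and put
$$\mathrm{LNW}(x)=\sum_iB_i\log u_i(x_i),\qquad \mathrm{LFW}(p)=\sum_iB_i\log\tilde u_i(p).$$
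Eisenberg–Gale duality gives $\max_x\mathrm{LNW}(x)=\min_p\mathrm{LFW}(p)=:\mathrm{OPT}$, and both are attained at an equilibrium $(x^*,p^*)$ [1]. The Nash Gap therefore splits into a nonnegative *allocation gap* and a nonnegative *price gap*:
$$\mathrm{NG}(x,p)=\underbrace{\mathrm{OPT}-\mathrm{LNW}(x)}_{\mathrm{AG}(x)}+\underbrace{\mathrm{LFW}(p)-\mathrm{OPT}}_{\mathrm{PG}(p)} .$$

**Definition 1 (Allocation network).** An allocation network of size $S$ is any family of functions $f_\theta:\mathbb Z^k\times\mathbb Z^k\to\mathbb R_{>0}$ indexed by $\theta\in\{0,1\}^S$. It produces the allocation
$$x^\theta_{ij}=\frac{B_if_\theta(b_i,g_j)}{\sum_lB_lf_\theta(b_l,g_j)} .$$
It *$\varepsilon$-solves* a market if $\mathrm{NG}(x^\theta,p)\le\varepsilon$ for some $\theta$ and $p$, or equivalently if $\mathrm{AG}(x^\theta)\le\varepsilon$ for some $\theta$. Let $S(\varepsilon,U)$ be the least size of a network that $\varepsilon$-solves every $U$-bounded market.

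The denominator is the projection of [1, §5.2]. Neither it nor the prices count towards the size. All our hard instances have equal budgets.

We assume $U\ge1/\varepsilon\ge2$. Unless stated otherwise, $k\ge3$ and $\alpha$ are fixed, constants may depend on them, and $\tilde O$ hides powers of $\log U$. Proofs are in the appendices.

## 4 The Size of Allocation Networks

### 4.1 Substitutes

For $1<\sigma<\infty$, the equilibrium allocation is produced by
$$f(b,g)=\frac{\langle b,g\rangle^r}{\sum_jq_j\langle b,g_j\rangle^r},\qquad q_j=(p_j^*)^{-r}.\tag{1}$$
When $r$ is an integer, the denominator is a polynomial in $b$ with a bounded number of coefficients.

**Theorem 1.** *If $\sigma$ is a positive integer, then $S(\varepsilon,U)=O(\log U)$.*

**Theorem 2.** *Let $1<\sigma<\infty$ be a non-integer, and let $d\ge1$ be the largest integer with $\binom{d+2}2\le k$. Then $S(\varepsilon,U)=O(\varepsilon^{-1}\log^2U)$. There is a constant $C$ such that, for all sufficiently small $\varepsilon$ and all $U\ge\varepsilon^{-C}$,*
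$$S(\varepsilon,U)=\Omega\big(\varepsilon^{-d/(d+36\sigma)}\big).$$

The exponent is $1-O(\sigma/\sqrt k)$. To prove the lower bound, we show that any good network approximately determines the denominator of (1), up to scale. Finite differences of that denominator then reveal the Fourier transform of $q$. This step fails exactly at integer $r$, where high-order differences vanish.

### 4.2 Linear Utilities and Complements

**Theorem 3.** *If $\sigma=\infty$, then $S(\varepsilon,U)=O(\varepsilon^{-(k-1)/2}\log U)$. There is a constant $C$ such that $S(\varepsilon,U)=\Omega(\varepsilon^{-(k-1)/2})$ for all sufficiently small $\varepsilon$ and all $U\ge\varepsilon^{-C}$.*

**Theorem 4.** *Let $0\le\sigma<1$. A network of size $O(\min(n,m)\log U)$ $\varepsilon$-solves all $U$-bounded markets with $n$ buyers and $m$ goods. There is a constant $C$ such that size $n/6$ is necessary when $n=m$ is even, $\varepsilon=1/200$ and $U\ge n^C$.*

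Both lower bounds arrange the buyers in pairs. Each pair shares one good, and one of its members also has a private good. The network must know which member that is in order to divide the shared good well.

### 4.3 Consequences for MarketFCNet

Theorems 1–4 together give a characterization.

**Corollary 1.** *For fixed $k\ge3$, the size $S(\varepsilon,U)$ is bounded by a polynomial in $\log U$ for all $U\ge1/\varepsilon$ if and only if $\sigma$ is a positive integer.*

**Remark 1 (Softplus values).** For $v,\Lambda\ge1$ we have $\mathrm{softplus}(\Lambda v)=\Lambda v(1+O(e^{-\Lambda}))$. Multiply the buyers' contexts by $\Lambda$ and apply softplus to the values. For $\alpha\ne0$, this changes both gaps by $O(e^{-\Lambda})$. Taking $\Lambda=\Theta(\log(1/\varepsilon))$, every lower bound in this paper holds for the values $\mathrm{softplus}(\langle b,g\rangle)$ of [1], at accuracy $\varepsilon/2$. We do not claim the upper bounds for these values. The hard instances have many goods and large contexts, so they do not contradict the experiments in [1].

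**Remark 2 (Real weights).** Consider a ReLU network with $W$ real weights, depth $D$, and a positive, strictly increasing output activation. The lower bounds of Theorems 3 and 4 hold for $WD\log W$ in place of $S$, up to a constant factor. See Appendix B.3.

## 5 Training Time

We count arithmetic operations, with a real power as one operation.

**Theorem 5.** *If $\sigma$ is a positive integer, a pair $(\theta,p)$ with $\mathrm{NG}(x^\theta,p)\le\varepsilon$ can be found in $O((n+m)\log U)$ operations. For any other $1<\sigma<\infty$, it can be found with probability at least $2/3$ in $\tilde O((n+m)/\varepsilon)$ operations.*

*Hopcroft's problem* asks whether two sets of $N$ vectors in $\mathbb Z^d$, with $O(\log N)$-bit entries, contain an orthogonal pair with one vector from each set. The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\delta>0$ there is a $c$ such that this problem on $\{0,1\}^{c\log N}$ cannot be solved in time $O(N^{2-\delta})$. Under OVH, Hopcroft's problem needs time $N^{2-o(1)}$ in every efficiently constructible dimension $d=\omega(1)$ [15, Theorem 4.7].

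**Theorem 6.** *Let $\sigma\in[0,\infty]$ be rational or infinite, and not a positive integer. Hopcroft's problem with $d\le N$ reduces in time $\tilde O(Nd^2)$ to finding prices of inverse-polynomial price gap in one $N^{O(1)}$-bounded market with $n,m=O(N)$ and $k\le d^2+2$. Hence, under OVH, reaching inverse-polynomial Nash Gap needs time $(n+m)^{2-o(1)}$ in every efficiently constructible dimension $k=\omega(1)$.*

The reduction reads only the prices, so it applies however the allocation is represented.

## 6 Conclusions and Future Work

With many goods and inner-product values, the elasticity of substitution governs how far an equilibrium can be compressed. For complements, no architecture improves on a table with one entry per buyer by more than a logarithmic factor in the worst case.

Two questions remain open. Theorem 2 determines the exponent only in the limit of large $k$, and we do not know its value for a given $k$. We also do not know whether the factor $1/\varepsilon$ in Theorem 5 is optimal.

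## A Derivations for CES Utility Functions

In this appendix $1<\sigma<\infty$. At prices $p>0$, buyer $i$ demands $a_i(p)v_{ij}^rp_j^{-\sigma}$ of good $j$ and obtains utility $\tilde u_i(p)$, where [1, Appendix A]
$$a_i(p)=\frac{B_i}{\sum_jv_{ij}^rp_j^{-r}},\qquad \tilde u_i(p)=B_i\Big(\sum_jv_{ij}^rp_j^{-r}\Big)^{1/r}.$$
Thus $p^*$ is a fixed point of the map $T(p)_j=\big(\sum_ia_i(p)v_{ij}^r\big)^{1/\sigma}$. Write $a^*=a(p^*)$. For positive vectors, let $\operatorname{dist}(p,p')=\max_j|\log(p_j/p'_j)|$.

**Lemma 1.** *In this metric, the map $a$ is $r$-Lipschitz and $T$ is $\alpha$-Lipschitz. Hence $\operatorname{dist}(p,p^*)\le\sigma\operatorname{dist}(p,Tp)$. If all values lie in $[1,V]$, then the numbers $a_i^*/B_i$ are within a factor $V^r$ of each other, and the prices $p^*_j$ are within a factor $V$ of each other.*

*Proof.* The maps $a$ and $T$ are monotone and homogeneous, of degrees $r$ and $r/\sigma=\alpha$. This gives the Lipschitz bounds, and then $\operatorname{dist}(p,p^*)\le\operatorname{dist}(p,Tp)+\alpha\operatorname{dist}(p,p^*)$. The ratio bounds follow by comparing the defining sums term by term. ∎

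**Lemma 2 (Properties of the Nash Gap).**

*(a) $\sum_jp_j^*\sum_i\big(\sqrt{x_{ij}}-\sqrt{x^*_{ij}}\big)^2\le\sigma\,\mathrm{AG}(x)$.*

*(b) $\|p-p^*\|_1^2\le2\,\mathrm{PG}(p)$. This also holds for $\sigma=\infty$.*

*(c) If $\operatorname{dist}(a,a^*)\le\delta$ and $x_{ij}=a_iv_{ij}^r/\sum_la_lv_{lj}^r$, then $\mathrm{AG}(x)\le\delta^2/2$. If $\operatorname{dist}(p,p^*)\le\delta$, then $\mathrm{PG}(p/\|p\|_1)\le\sigma\delta^2/2$.*

*Proof.* By buyer optimality, the spending share $s_{ij}=p_j^*x_{ij}^*/B_i$ equals $(v_{ij}x^*_{ij})^\alpha/u_i(x_i^*)^\alpha$.

(a) Using $\log t\le t-1$,
$$-\alpha\,\mathrm{AG}(x)=\sum_iB_i\log\sum_js_{ij}\Big(\frac{x_{ij}}{x_{ij}^*}\Big)^\alpha\le\sum_{i,j}p_j^*\,x_{ij}^\alpha(x^*_{ij})^{1-\alpha}-1 .$$
Write $1=\sum_{i,j}p_j^*(\alpha x_{ij}+(1-\alpha)x_{ij}^*)$ and apply the refined Young inequality [16]:
$$\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}\ge\min(\alpha,1-\alpha)(\sqrt x-\sqrt y)^2\qquad(x,y\ge0).$$
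Finally, $\min(\alpha,1-\alpha)/\alpha\ge1/\sigma$.

(b) If some $p_j=0$, the gap is infinite. Otherwise buyer $i$ can afford the bundle $(x^*_{ij}p_j^*/p_j)_j$, so
$$\frac{\tilde u_i(p)}{u_i(x_i^*)}\ge\Big(\sum_js_{ij}(p_j^*/p_j)^\alpha\Big)^{1/\alpha}\ge\prod_j(p_j^*/p_j)^{s_{ij}} .$$
Hence $\mathrm{PG}(p)\ge\mathrm{KL}(p^*\|p)$, and Pinsker's inequality applies.

(c) Consider $a_i(t)=a_i^*e^{tz_i}$ with $\|z\|_\infty\le\delta$, and let $\xi_{ij}(t)=\log x_{ij}(t)$. Then $-\xi''_{ij}$ is a variance of $z$, so $\xi_{ij}''\ge-\delta^2$. Next, $(\log u_i)''$ is an average of the $\xi''_{ij}$ plus $\alpha$ times a variance, so it is also at least $-\delta^2$. Since LNW is maximal at $t=0$, the first claim follows.

Similarly, along the normalization of $(p_j^*e^{tz_j})_j$, the second derivative of LFW is at most $\delta^2+r\delta^2$, and LFW is minimal at $t=0$. ∎

The next lemma is Lewis weight sampling [9]. We include a proof that covers all $r>0$.

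**Lemma 3 (Sampling).** *Let $U^{-O(1)}\le q_j\le U^{O(1)}$ and $0<\delta<1$, and let $c$ be a constant. In $\tilde O(m+\delta^{-2})$ operations one can find $q'\ge0$ with $O(\delta^{-2}\log U)$ nonzero entries such that, with probability at least $1-U^{-c}$,*
$$\sum_jq'_jv_{ij}^r=e^{\pm\delta}\sum_jq_jv_{ij}^r\quad\text{for all }i.$$

*Proof.* Put $t=\lceil r\rceil$, $\rho=r/t\le1$ and $h_j=q_j^{1/\rho}g_j^{\otimes t}$. Then $q_jv_{ij}^r=\langle b_i^{\otimes t},h_j\rangle^\rho$. Work in the span of the $h_j$ and consider the equations
$$w_j=(h_j^\top M^{-1}h_j)^{\rho/2},\qquad M=\sum_lw_l^{1-2/\rho}h_lh_l^\top .$$
The right side is monotone in $w$ and homogeneous of degree $1-\rho/2$, so it is a contraction. From $w=\mathbf 1$, the first step has length $O(\log U)$. Iteration therefore finds the solution within a factor $2$ in $\tilde O(m)$ operations. The solution satisfies $\sum_jw_j=\operatorname{tr}(M^{-1}M)\le k^t$.

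If $z^\top Mz=1$, Cauchy–Schwarz gives $|\langle z,h_j\rangle|^\rho\le w_j$, and so
$$1=\sum_lw_l^{1-2/\rho}\langle z,h_l\rangle^2\le\sum_l|\langle z,h_l\rangle|^\rho .$$
Thus term $j$ is at most a $w_j$ fraction of each buyer's sum. Sampling in proportion to the computed weights gives an unbiased estimator that is at most $4k^t$ times its mean. A Chernoff bound and a union bound over the buyers finish the proof. ∎

**Lemma 4 (Finite differences).** *Let $r>0$ be a non-integer and let $L>r$ be an integer. There are reals $\gamma_0,\dots,\gamma_L$ such that $D(t)=\sum_{l=0}^L\gamma_l(1+l+t)^r$ satisfies $D(0)=1$ and $0<D(t)\le O_{r,L}(t^{r-L})$ for $t>0$.*

*Proof.* The $L$-th forward difference of $z\mapsto z^r$ at $1+t$ equals $r(r-1)\cdots(r-L+1)\,\xi^{r-L}$ for some $\xi\in[1+t,1+t+L]$. The coefficient is nonzero, so we may divide by the value at $t=0$. ∎

## B Omitted Proofs

Where a formula for $f_\theta$ is undefined or nonpositive, we set $f_\theta=1$. This never happens on the market being encoded.

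### B.1 Proof of Theorem 1

For $\sigma=1$, the function $f(b,g)=\langle b,g\rangle/\langle b,\sum_jg_j\rangle$ produces $x^*$, and we store $\sum_jg_j$.

For integer $r\ge1$, the denominator of (1) equals $\langle b^{\otimes r},\sum_jq_jg_j^{\otimes r}\rangle$, and it is at least $1$ at every buyer. By Lemma 1, $1\le q_j\le U^{O(1)}$. Store the $k^r$ entries of the tensor to additive precision $U^{-O(1)}$ and apply Lemma 2(c). ∎

### B.2 Proof of Theorem 2

For the upper bound, apply Lemma 3 to the weights in (1) with $\delta=\sqrt\varepsilon/2$. Store the sampled contexts, and store their weights within a factor $e^{\pm\delta}$. Lemma 2(c) gives $\mathrm{AG}\le\varepsilon$.

We prove the lower bound in four steps.

**Step 1: Contexts.** Let $P$ be a large integer, and put
$$Z=\{0,\dots,P-1\}^d,\quad s=P^d,\quad L=\lceil r\rceil+d+2,\quad \kappa=P^{6\sigma},\quad \varepsilon=\frac1{s\kappa^6}=P^{-(d+36\sigma)} .$$
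By monotonicity in $\varepsilon$, it suffices to prove $S=\Omega(s)$ for these values.

Buyers are the integer triples $i=(z,c,l)$ with $z\in Z$, $0\le c\le dP^2$ and $0\le l\le L$. Thus $n=O(sP^2)$. Goods have types $y\in Z$, and
$$v_{iy}=1+l+P(\langle z,y\rangle-c)^2 .$$
This is an inner product with the vector of the $\binom{d+2}2$ monomials in $y$ of degree at most two. For large $P$, all values lie in $[1,V]$ with $V=P^6$. Note that $V^\sigma=\kappa$. For $\zeta\in\mathbb R^Z$, write $E_i(\zeta)=\sum_y\zeta_yv_{iy}^r$.

**Step 2: A market for each $q\in\{1,2\}^Z$.** We choose the number of copies of each type so that the equilibrium is nearly explicit. For $\Lambda>0$, put
$$a_i^0=\frac1{n\Lambda E_i(q)},\qquad p^0_y=\Big(\sum_ia_i^0v_{iy}^r\Big)^{1/\sigma},\qquad w_y=\Lambda q_y(p_y^0)^r .$$
Since $w$ is proportional to $\Lambda^{1/\sigma}$, we can choose $\Lambda$ with $\min_yw_y=1/\varepsilon$. The market $\mathcal M_q$ has $\lceil w_y\rceil$ goods of type $y$. The $w_y$ are within a factor $2V^r$ of each other, so $\mathcal M_q$ is $\varepsilon^{-O(1)}$-bounded.

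Rounding changes each $w_y$ by a factor at most $e^\varepsilon$. Hence $\operatorname{dist}(a(p^0),a^0)\le\varepsilon$ and $\operatorname{dist}(Tp^0,p^0)\le\varepsilon/\sigma$. Lemma 1 gives $\operatorname{dist}(p^0,p^*)\le\varepsilon$, and then
$$\operatorname{dist}(a^*,a^0)\le\sigma\varepsilon .\tag{2}$$
The ratio bounds of Lemma 1 show two more facts. Each type has total price $\Omega(1/(\kappa s))$. Each buyer receives a share $x^*_{iy}\ge1/(\kappa^2n)$ of every good.

**Step 3: Two markets served by the same parameters.** Suppose one $\theta$ has allocation gap at most $\varepsilon$ in both $\mathcal M_q$ and $\mathcal M_{q'}$. Let their equilibrium allocations be $x^*$ and $x'$. The two markets have the same buyers, so $x^\theta$ divides a good of type $y$ identically in both.

Apply Lemma 2(a) in each market, use the triangle inequality, and average over types. This gives a type $y$ with
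$$\sum_i\Big(\sqrt{x^*_{iy}}-\sqrt{x'_{iy}}\Big)^2=O(\kappa\varepsilon).$$
With $R_i=x'_{iy}/x^*_{iy}$, it follows that $\sum_i(\sqrt{R_i}-1)^2=O(n\kappa^3\varepsilon)$.

By (2), there is a $\mu>0$ independent of $i$ such that
$$R_i=e^{\pm2\sigma\varepsilon}\,\mu\,E_i(q)/E_i(q').$$
Some $R_i$ is at most $1$, and $E_i(q)/E_i(q')\in[1/2,2]$. So $\mu$ and all the $R_i$ are $O(1)$. Put $\zeta=\mu q-q'$. Then $E_i(\zeta)=E_i(q')(R_i-1+O(\varepsilon))$ and $E_i(q')\le2s\kappa$. Therefore
$$\sum_iE_i(\zeta)^2=O(s^2n\kappa^5\varepsilon)=O(s^2P^2/\kappa).\tag{3}$$

**Step 4: Fourier inversion.** Let $\omega$ be a primitive $P$-th root of unity, and let $\hat\zeta(z)=\sum_y\zeta_y\omega^{\langle z,y\rangle}$. By Lemma 4,
$$\sum_{c,l}\gamma_l\,\omega^cE_{(z,c,l)}(\zeta)=\sum_y\zeta_y\sum_c\omega^cD\big(P(\langle z,y\rangle-c)^2\big)=\hat\zeta(z)+O(sP^2P^{r-L}).$$
The error is $O(1)$ by the choice of $L$, and the left side has $O(P^2)$ terms. Parseval's identity, Cauchy–Schwarz and (3) give
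$$\|\zeta\|_2^2=\frac1s\sum_z|\hat\zeta(z)|^2=O(sP^4/\kappa+1)=o(s).\tag{4}$$

Call $q,q'$ *separated* if each of the patterns $(q_y,q'_y)=(2,1)$ and $(1,2)$ occurs for at least $s/8$ types. By Hoeffding's inequality, two random words fail to be separated with probability at most $2e^{-s/32}$. So there are $2^{\Omega(s)}$ pairwise separated words.

If $\mu\ge1$, the first pattern gives $\zeta_y\ge1$. If $\mu\le1$, the second gives $\zeta_y\le-1$. Separated words thus have $\|\zeta\|_2^2\ge s/8$, contradicting (4). Their markets need distinct parameters, so $S=\Omega(s)$. ∎

### B.3 Proof of the Lower Bounds in Theorems 3 and 4

Let $P$ be even, and let the buyers be the $n=P^d$ points of $\{1,\dots,P\}^d$. Partition them into pairs $\{a,a+e_1\}$. In each pair choose an *owner* $o$, and call the other member the *guest*. Each pair has two goods:

- a *shared* good, with $t(z)=\langle z-a,\,z-a-e_1\rangle$;
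- a *private* good, with $t(z)=\|z-o\|^2$.

On the buyers, each $t$ takes integer values in $[0,dP^2)$. It vanishes exactly on the pair for a shared good, and exactly at the owner for a private good. The values will be defined from $t$. The choices of owners give $2^{n/2}$ markets with $m=n$.

Call a pair *bad* if its guest receives no more of the shared good than its owner. The guest then receives at most $1/2$. Let $\beta$ be the fraction of bad pairs.

**Lemma 5.** *If each of these markets has a $\theta$ with $\beta\le0.15$, then $S\ge n/6$.*

*Proof.* The buyers and the shared goods are the same in all the markets, so $\theta$ alone determines how the shared goods are divided. In each pair, guess that the member receiving less is the owner, breaking ties by a fixed rule. The guess is right for every pair that is not bad.

Hence Hamming balls of relative radius $0.15$ around the guesses cover $\{0,1\}^{n/2}$. Each ball has at most $2^{0.61n/2}$ points, so there are at least $2^{n/6}$ distinct guesses. ∎

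For Remark 2, each guess is the sign of a difference of two copies of the ReLU network. By the Sauer–Shelah lemma, $2^{n/6}$ sign patterns on $n/2$ points force VC dimension $\Omega(n)$. ReLU networks with $O(W)$ weights and depth $O(D)$ have VC dimension $O(WD\log W)$ [17].

**Linear utilities.** Take $d=k-1$ and $M=dP^2$. Buyer $z$ values a good at $M+\|z\|^2-t(z)$. This is positive and affine in $z$, so it is an inner product with $(1,z)\in\mathbb Z^k$.

Divide each buyer's values by $M+\|z\|^2\le2M$, which does not change the gap. Values become $1$ where $t=0$ and at most $1-1/(2M)$ elsewhere. Let $w_z$ be the total amount that buyer $z$ receives of goods with $t(z)\ge1$. Then $\sum_zu_z\le n-\sum_zw_z/(2M)$.

Giving the private goods to the owners and the shared goods to the guests yields $u_z=1$ for all $z$. By the AM–GM inequality this is optimal. With $\psi(u)=u-1-\log u\ge0$, we get
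$$n\,\mathrm{AG}(x)=\sum_z\psi(u_z)+\sum_z(1-u_z)\ge\sum_z\Big(\psi(u_z)+\frac{w_z}{2M}\Big).$$
The guest of a bad pair has $u_z\le3/4$ or $w_z\ge1/4$. Since $\psi(3/4)>1/27$ and $M\ge4$, her term is at least $1/(8M)$. Thus $\mathrm{AG}\ge\beta/(16M)$.

Choose the largest even $P$ with $120dP^2\le1/\varepsilon$. Then $\mathrm{AG}\le\varepsilon$ forces $\beta\le0.15$, and Lemma 5 gives $S\ge P^d/6=\Omega(\varepsilon^{-(k-1)/2})$. ∎

**Complements.** Take $d=1$ and buyer contexts $(1,z,z^2)$. Shared goods have value $4+Ht(z)$ and private goods have value $1+Ht(z)$, for a large integer $H$.

Since $\alpha<0$, dropping the terms with $t(z)\ge1$ can only raise a utility. So if the guest receives $x$ of the shared good, the two log-utilities of the pair sum to at most
$$\phi(x)=\log(4x)+\tfrac1\alpha\log\big((4-4x)^\alpha+1\big).$$
For Leontief utilities the second term is $\log\min(4-4x,1)$. For $x<3/4$ we have $\phi'(x)\ge\frac1x-\frac1{2(1-x)}$. Hence $\phi$ increases on $(0,2/3]$, and
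$$\phi(2/3)-\phi(1/2)\ge\log\tfrac43+\tfrac12\log\tfrac23>0.08 .$$
Every allocation therefore has $\mathrm{LNW}\le\frac12\max\phi-0.04\beta$.

To bound OPT, give the private goods to the owners and divide each shared good by a maximizer of $\phi$. Mix this allocation with the uniform one, giving the latter weight $10^{-4}$. For finite $\alpha$, the retained terms of $u_z^\alpha$ sum to at least $4^\alpha$, and the dropped terms sum to at most $n(10^{-4}H/n)^\alpha$. For Leontief utilities, the dropped terms are irrelevant once $10^{-4}H/n\ge4$.

So for $H=n^{C'}$, with $C'$ a large constant depending on $\alpha$, we have $\mathrm{OPT}\ge\frac12\max\phi-0.001$. Then $\mathrm{AG}\le0.005$ forces $\beta\le0.15$, and Lemma 5 applies. ∎

### B.4 Proof of the Upper Bounds in Theorems 3 and 4

**Complements.** The demand formula of Appendix A also holds for $0<\sigma<1$, so (1) produces $x^*$. For $\sigma=0$, the quantity $B_if(b_i,g_j)$ in (1) is the least amount of good $j$ that buyer $i$ needs for her equilibrium utility. The projection can only increase it.

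In both cases $0\le q_j\le1$, and the denominators of (1) lie in $[U^{-O(1)},U]$. Store either every $g_j$ with its $q_j$, or every $b_i$ with its denominator, to additive precision $U^{-O(1)}$. Each share then changes by a factor $e^{\pm\varepsilon}$. ∎

**Linear utilities.** We route all trade through a small number of hubs. It suffices to obtain gap $O(\varepsilon)$ for small $\varepsilon$.

*Coordinates.* Put $\hat b_i=B_ib_i/u_i(x_i^*)$ and $\hat g_j=g_j/p_j^*$. Buyer optimality gives $0<\langle\hat b_i,\hat g_j\rangle\le1$, with equality for *trading pairs*, those with $x^*_{ij}>0$. It also shows that any two prices are within a factor $\max v_{ij}$. So all these scaling factors lie between $U^{-O(1)}$ and $U^{O(1)}$.

Among the $\hat b_i$, choose a basis of their span of maximum volume. Let $y_i$ be the coefficient vector of $\hat b_i$ in this basis. Let $z_j$ list the inner products of the basis vectors with $\hat g_j$. Then $\langle y_i,z_j\rangle=\langle\hat b_i,\hat g_j\rangle$ and $\|z_j\|_\infty\le1$. Cramer's rule gives $\|y_i\|_\infty\le1$.

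*Hubs.* We follow Dudley's construction [10]. For a trading pair $(y,z)$, the vector $\nu=z/\|z\|$ is an outer normal at $y$ to $K=\operatorname{conv}\{y_i\}$. So $y+\nu$ lies on the boundary of the unit neighbourhood of $K$. This boundary is a $1$-Lipschitz image of a sphere of radius $O(1)$, under nearest-point projection. It can therefore be partitioned into $O(\varepsilon^{-(k-1)/2})$ sets of diameter at most $\sqrt\varepsilon$.

This partitions the trading pairs into $R=O(\varepsilon^{-(k-1)/2})$ nonempty classes, which we call hubs. Two pairs in one hub satisfy
$$\varepsilon\ge\|y-y'\|^2+\|\nu-\nu'\|^2+2\,\frac{1-\langle y',z\rangle}{\|z\|}+2\,\frac{1-\langle y,z'\rangle}{\|z'\|},$$
and every term on the right is nonnegative. Since $z=\nu/\langle y,\nu\rangle$ and $\langle y,\nu\rangle\ge k^{-1/2}$, we also get $\|z-z'\|=O(\sqrt\varepsilon)$.

Fix a representative pair $(y^h,z^h)$ in each hub $h$. Call buyer $i$ *$C$-close* to $h$ if
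$$\|y_i-y^h\|\le C\sqrt\varepsilon\quad\text{and}\quad\langle y_i,z^h\rangle\ge1-C\varepsilon ,$$
and define closeness for goods symmetrically. The members of a hub are $C_0$-close to it, for a constant $C_0$.

The network stores the basis and the representatives. Each vector is stored as an integer context together with its scaling factor, the latter to relative error $\varepsilon$. From $b_i$, the network recovers $y_i$ up to a common scalar and relative errors $O(\varepsilon)$ in the coordinates. It fixes the scalar using $\max_h\langle y_i,z^h\rangle\in[1-C_0\varepsilon,1]$. Thus it knows $y_i$ within $O(\varepsilon)$, and likewise $z_j$.

The network can therefore form sets $N(b_i)$ and $N(g_j)$ that contain all $C_0$-close hubs and only $O(1)$-close ones. If $h\in N(b_i)\cap N(g_j)$, then
$$\langle y_i,z_j\rangle=\langle y_i,z^h\rangle+\langle y^h,z_j\rangle-1+\langle y_i-y^h,z_j-z^h\rangle\ge1-O(\varepsilon).\tag{5}$$

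*Balancing.* Let $\mu_h$ be the sum of $p_j^*x^*_{ij}$ over the pairs in hub $h$. For $\lambda\in\mathbb R^R$, let $\pi(b)$ be the distribution on $N(b)$ proportional to $e^{\lambda_h}$. Put
$$\Phi(\lambda)=\sum_iB_i\log\sum_{h\in N(b_i)}e^{\lambda_h}-\sum_h\mu_h\lambda_h .$$
Then $\partial_h\Phi=\sum_iB_i\pi_h(b_i)-\mu_h$ and $\Phi(0)\le\log R$. Also $\Phi\ge0$, because each buyer spends only within hubs of $N(b_i)$. For $\tau>0$, the minimizer of $\Phi+\frac\tau2\|\lambda\|^2$ therefore satisfies
$$\|\lambda\|^2\le2\tau^{-1}\log R,\qquad\|\nabla\Phi\|^2=\tau^2\|\lambda\|^2\le2\tau\log R .$$

Let $\xi=\varepsilon/(RU)$. Taking $\tau=U^{-O(1)}$ and rounding, we obtain a $\lambda$ with $O(\log U)$ bits per coordinate such that $|\sum_iB_i\pi_h(b_i)-\mu_h|\le\xi$ for all $h$. In the same way we obtain distributions $\pi'(g)$ on $N(g)$ with $|\sum_jp_j^*\pi'_h(g_j)-\mu_h|\le\xi$.

*The network.* Store both weight vectors and numbers $\bar\mu_h\in[\mu_h+\xi,\mu_h+2\xi]$. The total size is $O(R\log U)$. Define
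$$f(b,g)=\varepsilon+\sum_h\frac{\pi_h(b)\,\pi'_h(g)}{\bar\mu_h}.$$
Then $\sum_iB_if(b_i,g_j)\le1+\varepsilon$ for every $j$. Using $B_iv_{ij}=u_i(x_i^*)\,p_j^*\langle y_i,z_j\rangle$ and (5),
$$\frac{u_i(x_i^\theta)}{u_i(x_i^*)}\ge(1-O(\varepsilon))\sum_h\pi_h(b_i)\frac{\sum_jp_j^*\pi'_h(g_j)}{\bar\mu_h}\ge(1-O(\varepsilon))\Big(1-3\xi\sum_h\frac{\pi_h(b_i)}{\bar\mu_h}\Big).$$
Since $\pi_h(b_i)/\bar\mu_h\le1/B_i\le U$, the last factor is at least $1-3\varepsilon$. Hence $\mathrm{AG}=O(\varepsilon)$. ∎

### B.5 Proof of Theorem 5

For $\sigma=1$, use the network of B.1 and the prices $p_j^*=\big\langle\sum_iB_ib_i/\langle b_i,\sum_lg_l\rangle,\,g_j\big\rangle$.

For $1<\sigma<\infty$, let $\delta$ be a small constant times $\sqrt\varepsilon$. Iterate $T$ for $O(\log U)$ steps, starting from uniform prices. Each step needs the sums $\sum_jp_j^{-r}v_{ij}^r$ for all $i$, and the sums $\sum_ia_iv_{ij}^r$ for all $j$.

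For integer $r$, the tensors of B.1 give these sums in $O(n+m)$ operations. Otherwise, apply Lemma 3 on each side with fresh samples. This gives the sums within a factor $e^{\pm\delta}$ in $\tilde O((n+m)/\delta^2)$ operations, and a union bound covers all steps.

By Lemma 1, the iterates stay within distance $O(\log U)$ of $p^*$ and end within distance $O(\delta)$. One more summation gives $\theta$, as in B.1 or B.2. Normalize the prices and apply Lemma 2(c). ∎

### B.6 Proof of Theorem 6

Let $A,A'$ be the two sets, with $N$ large. For $z\in A$ and $y\in A'$, put
$$t(z,y)=\langle z,y\rangle^2=\langle z^{\otimes2},y^{\otimes2}\rangle .$$
Let $H$ be a sufficiently large fixed power of $N$, exceeding $N$ and every $t(z,y)$. Each market below has equal budgets and needs at most two coordinates besides the $d^2$ used for $t$.

**Case $1<\sigma<\infty$.** Let $L=\lceil5r\rceil+2$. The buyers are the $z\in A$. The goods are the pairs $(y,l)$ with $y\in A'$ and $0\le l\le L$, with value $1+l+Ht(z,y)\le H^2$. With the coefficients of Lemma 4, the equation $p^*=T(p^*)$ gives
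$$\Gamma_y:=\sum_l\gamma_l\Big(\frac{p^*_{y,l}}{p^*_{y,0}}\Big)^\sigma=\frac{\sum_za_z^*D(Ht(z,y))}{\sum_za_z^*v_{z,(y,0)}^r}.$$
If $y$ has an orthogonal partner, Lemma 1 gives $\Gamma_y\ge1/(NH^{4r})\ge H^{-4r-1}$. Otherwise $\Gamma_y=O(H^{r-L})=O(H^{-4r-2})$.

All equilibrium prices are at least $1/(mH^2)$. By Lemma 2(b), a small enough inverse-polynomial price gap therefore determines every $\Gamma_y$ accurately enough to tell the two cases apart.

**Case $\sigma=\infty$.** The goods are the $y\in A'$ and one more good $0$. Put $Q=N^2+1$. Buyer $z\in A$ values $y$ at $2H-2t(z,y)$ and good $0$ at $Q(2H-1)$. One extra buyer values each $y$ at $1$ and good $0$ at $Q$.

Let $p^0$ give good $0$ the price $Q/(Q+N)$ and every other good the price $1/(Q+N)$. The total price of $A'$ is then $N/(N^2+N+1)$, which is less than one budget, $1/(N+1)$.

If there is no orthogonal pair, $p^0$ is an equilibrium price vector: the extra buyer buys all of $A'$, and all remaining money goes to good $0$. If some $z$ has an orthogonal partner, consider any prices within a small enough inverse-polynomial distance of $p^0$. She does not buy good $0$ at these prices, yet her budget exceeds the total price of $A'$. So none of them is an equilibrium. Lemma 2(b) separates the two cases.

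**Case $0\le\sigma<1$.** The buyers are the $z\in A$. Each values $y\in A'$ at $1+H^2t(z,y)$, and one more good $0$ at $H$. With $\rho=1-\sigma\in(0,1]$, we have $\tilde u_z(p)=B_z/e_z(p)$, where
$$e_z(p)=\Big(\sum_j(p_j/v_{zj})^\rho\Big)^{1/\rho}.$$
Suppose $\mathrm{PG}(p)\le\varepsilon=1/(20N)$, and let $w=1-p_0$.

First assume there is no orthogonal pair. Then $(He_z(p))^\rho\le1-\rho w+NH^{-\rho}$ for every $z$. Putting all the price on good $0$ gives $He_z=1$. Comparing the two price vectors yields $\varepsilon\ge w-NH^{-\rho}/\rho$, so $w\le1/(10N)$.

Now assume $\langle z,y\rangle=0$. Any price vector $p'\ge(1-1/N)p$ satisfies
$$N\varepsilon\ge(N-1)\log(1-1/N)+\log\frac{e_z(p')}{e_z(p)},$$
and hence $e_z(p')\le3e_z(p)$.

Placing the spare mass $1/N$ on $y$ shows that $e_z(p)\ge1/(3N)$. Since $H$ is large, deleting the term of good $0$ then reduces $e_z(p)$ by a factor at most $2$. In particular $w>0$. Spreading the spare mass over $A'$ in proportion to $p$ gives $e_z(p')\ge e_z(p)/(2Nw)$. Therefore $w\ge1/(6N)$, and the value of $w$ decides the instance. ∎
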